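# Inadmissibility and sharp improvement of the Jaakkola–Jordan lower bound for logistic log-likelihoods

Claude

*Autonomous unpublished manuscript*

## Abstract

Tangent quadratic lower bounds reduce logistic regression to least squares and restore conjugacy with Gaussian priors. The bound of Jaakkola and Jordan is the sharpest one for a single observation, and hence the sharpest among those built observation by observation. This article asks whether it remains so for the log-likelihood as a whole. We show that it does not. With $p\ge2$ coefficients and as few as $p+1$ generic observations, another quadratic minorizer is uniformly sharper. Admissibility is characterized by the solutions of a phase retrieval problem, and deciding it is NP-complete. The largest factor by which the curvature can be reduced is $\frac12\log\sum_i w_i^{-1}+O(1)$, where the $w_i$ are the Jaakkola–Jordan weights. For centred elliptical designs we also find the asymptotically optimal quadratic minorizer: it replaces all weights by one weighted average, and so costs no more than the Böhning–Lindsay bound. Under Gaussian designs, the resulting posterior approximation has the correct asymptotic variance for every null contrast. The Jaakkola–Jordan bound and its recent piece-wise quadratic refinement both underestimate this variance.

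**Keywords:** Admissibility; Logit link; Minorize-maximize; Phase retrieval; Tangent minorizer; Variational Bayes

## 1 Introduction

Many algorithms for non-conjugate models replace the log-likelihood by a simpler function that lies below it and touches it at the current estimate. This principle underlies minorize-maximize (MM) schemes (Hunter and Lange, 2004) and several variational Bayes (VB) methods. Quadratic minorizers are especially convenient, since they are maximized by least squares and integrated exactly against Gaussian priors. Their quality depends only on their curvature. Excess curvature shortens MM steps and shrinks VB variances.

For logistic regression, Böhning and Lindsay (1988) (BL) used a constant curvature. Jaakkola and Jordan (2000) introduced a sharper bound, called PG because of its link with Pólya-Gamma augmentation (Durante and Rigon, 2019). De Leeuw and Lange (2009) proved that PG is the best quadratic bound in one dimension. Anceschi et al. (2024) deduced that it is the best *separable* quadratic minorizer of the log-likelihood, that is, the best one whose terms each bound a single observation. To go further, they left the quadratic class and derived a piece-wise quadratic (PQ) bound.

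Neither least squares nor conjugacy requires separability. It is therefore natural to ask whether this word can be deleted from Corollary 2 of Anceschi et al. (2024) and, if not, what it costs. To our knowledge, neither question has been studied. The answer recalls the phenomenon of Stein (1956): bounds that cannot be improved one at a time can be improved jointly.

Section 3 determines exactly when this happens, using the fact that the difference between PQ and PG is a phase retrieval loss. Section 4 derives a pooled-weight (PW) bound, which for elliptical designs is asymptotically optimal among all quadratic minorizers. Section 5 finds the worst-case price of separability up to an additive constant, and Section 6 draws consequences for MM and VB. The Supplementary Material discusses related work and contains all proofs.

## 2 Tangent quadratic lower bounds without separability

Let $y\in\{0,1\}^n$, and let $X$ be an $n\times p$ matrix of rank $p$ with non-zero rows $x_1^\top,\dots,x_n^\top$. The logistic log-likelihood is
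$$
\ell(\beta)=\sum_{i=1}^n(y_i-\tfrac12)x_i^\top\beta-G(\beta),\qquad G(\beta)=\sum_{i=1}^n g(x_i^\top\beta),\qquad g(r)=\log(e^{r/2}+e^{-r/2}).
$$
Here $|g'|\le 1/2$, while $g''$ is even, strictly decreasing in $|r|$, and satisfies $g''(0)=1/4$ and $\int g''=1$. We write $H=\nabla^2G$.

Fix a tangent point $\tilde\beta$ and let $\zeta=X\tilde\beta$. Every quadratic minorizer touching $\ell$ at $\tilde\beta$ has the form
$$
\underline\ell_A(\beta\mid\tilde\beta)=\ell(\tilde\beta)+\nabla\ell(\tilde\beta)^\top(\beta-\tilde\beta)-\tfrac12(\beta-\tilde\beta)^\top A(\beta-\tilde\beta),
$$
with $A$ symmetric. We call $A$ *valid* if $\underline\ell_A\le\ell$ on $\mathbb R^p$, a property that depends only on $G$ and $\tilde\beta$. A valid $A$ is *optimal* if $A\preceq A'$ for every valid $A'$. It is *admissible* if no other valid $A'$ satisfies $A'\preceq A$. Thus an optimal bound lies above all quadratic competitors, and an inadmissible one lies below some competitor.

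The BL bound has $A=X^\top X/4$. The PG bound has $A_{\rm PG}=\sum_i w_{\rm PG}(\zeta_i)x_ix_i^\top$. Both $\underline\ell_{\rm PG}$ and $\underline\ell_{\rm PQ}$ are obtained by replacing $g(r)$, in the $i$-th term, by
$$
g(\zeta_i)+g'(|\zeta_i|)(|r|-|\zeta_i|)+\tfrac12w_\bullet(\zeta_i)(|r|-|\zeta_i|)^2, \tag{1}
$$
with the respective weights
$$
w_{\rm PG}(z)=\frac{\tanh(z/2)}{2z}=\int_0^1g''(sz)\,ds,\qquad w_{\rm PQ}(z)=\frac{2\{zg'(z)-g(z)+g(0)\}}{z^2}=\int_0^12s\,g''(sz)\,ds. \tag{2}
$$
The following lemma restates Proposition 3 of Anceschi et al. (2024) with its gaps made explicit.

**Lemma 1.** *Let $D=\ell-\underline\ell_{\rm PG}$ and $\tau=w_{\rm PG}-w_{\rm PQ}$. Then $\tau(0)=0$, $\tau(z)>0$ for $z\neq0$, and*
$$
D(\beta)\ \ge\ \underline\ell_{\rm PQ}(\beta\mid\tilde\beta)-\underline\ell_{\rm PG}(\beta\mid\tilde\beta)=\tfrac12\sum_{i=1}^n\tau(\zeta_i)\big(|x_i^\top\beta|-|\zeta_i|\big)^2. \tag{3}
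$$
*Moreover, $D$ vanishes exactly on the finite set $\mathcal C=\{\beta:|x_i^\top\beta|=|\zeta_i|\text{ for all }i\}$.*

Finding $\mathcal C$ is the real phase retrieval problem of recovering $\tilde\beta$ from the magnitudes $|\zeta_i|$.

## 3 Inadmissibility of the PG lower bound

In one dimension PG cannot be raised, because it touches its target a second time at $-\zeta_i$. In a regression, the linear predictors cannot change sign independently, and most of these second contacts are never reached. To describe the obstruction that remains, define
$$
\mathcal N=\{v:x_i^\top v=0\text{ whenever }\zeta_i\ne0\},\qquad \mathcal V=\operatorname{span}(\mathcal C)+\mathcal N .
$$

**Theorem 2.** *(i) $A_{\rm PG}$ is optimal if and only if $p=1$ or $\tilde\beta=0$.*

*(ii) Let $M\succeq0$. Then $A_{\rm PG}-\varepsilon M$ is valid for some $\varepsilon>0$ if and only if $M\mathcal V=\{0\}$. In particular, $A_{\rm PG}$ is admissible if and only if $\mathcal V=\mathbb R^p$.*

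At a typical tangent point, $\dim\mathcal V$ can be read from the hat matrix $P=X(X^\top X)^{-1}X^\top$. Let $m$ be the number of connected components of the graph on $\{1,\dots,n\}$ that joins $i$ and $j$ when $P_{ij}\ne0$.

**Corollary 3.** *(i) For $\tilde\beta$ outside a finite union of proper subspaces, $\dim\mathcal V=m$. At such points, $A_{\rm PG}$ is admissible if and only if the rows of $X$ lie on $p$ lines through the origin.*

*(ii) At the same points, if $M\succeq0$ and $M\mathcal V=\{0\}$, then $\underline\ell_{\rm PQ}(\beta\mid\tilde\beta)+\varepsilon\beta^\top M\beta$ is a tangent minorizer of $\ell$ for all small $\varepsilon>0$.*

*(iii) Suppose that any $p$ rows are linearly independent. If $n\ge p+1$, then $m=1$. If $n\ge2p-1$, then $\mathcal V=\operatorname{span}(\tilde\beta)$ for every $\tilde\beta\ne0$.*

Hence PG is admissible when $n=p$, but one further generic observation allows its curvature to be lowered in $p-1$ directions. By (ii), PQ can then be improved as well, without changing its generalized lasso form.

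### 3.1 Computing an improvement

At special tangent points, the criterion of Theorem 2 is intractable.

**Proposition 4.** *Deciding whether $A_{\rm PG}$ is admissible, given integer $X$ and $\tilde\beta$, is NP-complete. This holds even if $X$ has entries in $\{-1,0,1\}$ and all $\zeta_i=1$.*

Unless P = NP, no polynomial-time rule can therefore improve PG whenever an improvement exists. With enough observations, however, one eigenvalue computation yields an improvement. Let $z_i=(X^\top X)^{-1/2}x_i$ and
$$
\gamma=\frac12\min\Big\{\sum_{i=1}^n\tau(\zeta_i)\frac{(z_i^\top Sz_i)^2}{\|z_i\|^2}\ :\ S=S^\top,\ \|S\|_F=1\Big\}.
$$

**Proposition 5.** *For any design and any $\tilde\beta\neq0$, the matrix*
$$
A=A_{\rm PG}-\gamma X^\top\big(I-\zeta\zeta^\top/\|\zeta\|^2\big)X
$$
*satisfies $\underline\ell_{\rm PG}\le\underline\ell_A\le\underline\ell_{\rm PQ}\le\ell$.*

We have $\gamma>0$ unless a non-zero quadratic form vanishes on all rows with $\zeta_i\ne0$. Thus $\gamma>0$ generically once $n\ge p(p+1)/2$. The gain may be small, and we next turn to a construction with larger gains.

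## 4 A pooled-weight (PW) lower bound

For $\tilde\beta\ne0$, define the *pooled weight*
$$
\omega=\frac{\sum_i\zeta_i^2\,w_{\rm PG}(\zeta_i)}{\sum_i\zeta_i^2}=\frac{\sum_i\zeta_i\tanh(\zeta_i/2)}{2\sum_i\zeta_i^2}. \tag{4}
$$
This is the PG curvature along $\tilde\beta$, relative to $X^\top X$. The curvature in this direction can never be lowered, because $-\tilde\beta\in\mathcal C$. The idea is to apply PG only along this direction, and to reach the others by rotation.

**Lemma 6.** *Suppose that $G(\beta)\le G(s\tilde\beta)$ whenever $\|X\beta\|=s\|\zeta\|$. Then $\omega X^\top X$ is valid. The assumption holds, and moreover $\omega X^\top X\preceq A_{\rm PG}$, for the design*
$$
x_j=(\sin\theta_j,\cos\theta_j)^\top,\qquad\theta_j=\frac{(2j-1)\pi}{2n}\quad(j=1,\dots,n),\qquad\tilde\beta=(B,0)^\top, \tag{5}
$$
*with any $n\ge2$ and $B>0$.*

For $n=3$, design (5) has linear predictors of the form $(r,r+s,s)$, as in a Bradley–Terry model with three players. Lemma 6 then says that the PG bound tangent at $r=s=z$ remains a global lower bound after adding
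$$
\tfrac16\{w_{\rm PG}(z)-w_{\rm PG}(2z)\}(r-s)^2 .
$$

### 4.1 Optimality under elliptical designs

Let $x$ be a random vector with $\Sigma=\mathbb E(xx^\top)\succ0$. A bar denotes the population version of a quantity, in which sums over $i$ become expectations, as in $\bar G(\beta)=\mathbb E\,g(x^\top\beta)$. We measure the distance between the design and the law of $x$ by the least $\xi$ such that, for all $u\in\mathbb R^p$,
$$
-\xi\Sigma\ \preceq\ \frac1n\sum_{i=1}^n\mathbb 1\{|x_i^\top u|\le1\}\,x_ix_i^\top-\mathbb E\big[\mathbb 1\{|x^\top u|\le1\}\,xx^\top\big]\ \preceq\ \xi\Sigma . \tag{6}
$$
We call $x$ *elliptical* if the law of $\Sigma^{-1/2}x$ is invariant under orthogonal transformations.

**Theorem 7.** *Let $x$ be elliptical.*

*(i) At every $\tilde\beta\ne0$, the matrix $\bar\omega\Sigma$ is optimal for $\bar G$.*

*(ii) For any design, any $\epsilon\ge5\xi/4$ and every $\tilde\beta\ne0$,*
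$$
A_{\rm PW}=(\omega+\epsilon)X^\top X\ \text{ is valid, and every valid }A\text{ satisfies }A\succeq(\omega-\epsilon)X^\top X. \tag{7}
$$

*(iii) If the rows are independent $N(0,\Sigma)$ then, with probability at least $1-\alpha$, (7) holds simultaneously for all $\tilde\beta\ne0$ with*
$$
\epsilon=\epsilon_n=15\Big\{\frac{p\log(49n/p)+\log(2/\alpha)}{n}\Big\}^{1/2}.
$$

Thus the result of De Leeuw and Lange (2009) has a multivariate counterpart, in which PW takes the place of PG. Computing $A_{\rm PW}$ in (iii) does not require $\Sigma$, and the margin $\epsilon_n$ vanishes as soon as $n/p\to\infty$. The constant 15 is not optimized, and the explicit guarantee is informative only for very large $n/p$.

### 4.2 Other designs

For any law of $x$, if $\bar A$ is valid for $\bar G$ then $n(\bar A+\xi\Sigma/4)$ is valid for $G$. Moreover $\xi\to0$ almost surely under independent sampling (Lemma B.1). We therefore state two extensions at the population level. The first drops symmetry, and the second allows an intercept or categorical predictors.

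**Proposition 8.** *(i) Let $\Sigma=I$ and $p\geq2$. Suppose that every two-dimensional orthogonal projection of $x$ has a density $f$ with*
$$
c_0\mathbb 1\{\|z\|\le c_0\}\le f(z)\le C_0(1+\|z\|)^{-4}
$$
*for some $c_0,C_0>0$. Then there is $K=K(c_0,C_0)$ such that, whenever $B=\|\tilde\beta\|\ge2$, the matrix $K\bar\omega I$ is valid for $\bar G$, while $v^\top\bar A_{\rm PG}v\ge K^{-1}\bar\omega\log B$ for all unit $v\perp\tilde\beta$.*

*(ii) Let $x=(x_0,z)$, where $x_0$ is arbitrary and $z\in\mathbb R^d$, $d\ge2$, is spherically symmetric given $x_0$. Choose coordinates so that $\tilde\beta=(\tilde a,Be_1)$ with $B>0$, and let $\Pi$ project onto the coordinates of $z_2,\dots,z_d$. Then $\bar A_{\rm PG}-\bar\gamma\,\Pi$ is valid for $\bar G$, where*
$$
\bar\gamma=\mathbb E[w_{\rm PG}(x^\top\tilde\beta)(z_2^2-z_1^2)].
$$
*If $x_0=1$, $z\sim N(0,I)$ and $|\tilde a|\le B$, then $\bar\gamma>0$.*

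## 5 The price of separability

By Proposition 8(i), PG has too much curvature by a logarithmic factor for a broad class of designs. The next result shows that no design does worse than a logarithm. Let
$$
\Gamma=\frac32+\frac12\log\sum_{i=1}^n\frac1{w_{\rm PG}(\zeta_i)}\ \le\ \frac32+\frac12\log\big(4n+2\|\zeta\|_1\big). \tag{8}
$$

**Theorem 9.** *For every design and tangent point, every valid $A$ satisfies $A\succeq A_{\rm PG}/\Gamma$.*

*Conversely, there is an absolute constant $C$ with the following property. For every $n\ge2$ there are a design with $n$ rows, a tangent point, a valid $A\preceq A_{\rm PG}$ and a vector $v\neq0$ such that*
$$
v^\top A_{\rm PG}v\ \ge\ (\Gamma-C)\,v^\top Av .
$$

The local constraint $A\succeq H(\tilde\beta)$ would only give the factor $\max_i\sinh(\zeta_i)/\zeta_i$, which is exponential in the linear predictors. Theorem 9 makes this dependence logarithmic, with no dependence on $p$.

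## 6 Consequences for MM and VB

### 6.1 Maximum likelihood estimation

An MM step with curvature $A$ is guaranteed to increase $\ell$ by $\frac12\nabla\ell^\top A^{-1}\nabla\ell$. By Theorem 9, no quadratic minorizer guarantees more than $\Gamma$ times the PG increase. Under (7), none guarantees more than $(\omega+\epsilon)/(\omega-\epsilon)$ times the PW increase, provided $\epsilon<\omega$. The PW update is
$$
\beta^{(t+1)}=\beta^{(t)}+(\omega^{(t)}+\epsilon)^{-1}(X^\top X)^{-1}\nabla\ell(\beta^{(t)}).
$$
After one factorization of $X^\top X$, it costs $O(np)$ operations, as does BL. Forming $A_{\rm PG}$ costs $O(np^2)$ at each iteration.

### 6.2 Variational Bayes approximation

Let the $x_i$ be independent $N(0,\Sigma)$ with $p\ge2$ fixed, let the responses follow the logistic model with parameter $\beta_0\ne0$, and take a fixed prior $N(0,\Omega_0)$.

Let $\Omega_{\rm PG}$ and $\Omega_{\rm PQ}$ be the covariances of Gaussians that maximize the PG and PQ evidence bounds, jointly with the local parameters, as in Anceschi et al. (2024). Multiplying the prior by the exponential of the PW bound at the posterior mode gives a Gaussian with covariance
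$$
\Omega_{\rm PW}=\{(\omega+\epsilon_n)X^\top X+\Omega_0^{-1}\}^{-1},
$$
where we take $\alpha=n^{-2}$. The benchmark is the asymptotic posterior covariance $\{n\bar H(\beta_0)\}^{-1}$. Put $B^2=\beta_0^\top\Sigma\beta_0$ and $J(B)=\mathbb E\,g''(BZ)$, with $Z\sim N(0,1)$.

**Proposition 10.** *For every $c\ne0$ with $c^\top\beta_0=0$, almost surely,*
$$
\frac{c^\top\Omega_\bullet\,c}{c^\top\{n\bar H(\beta_0)\}^{-1}c}\to\rho_\bullet,
$$
*where*
$$
\rho_{\rm PG}=\frac{J(B)}{\int_0^1J(sB)\,ds}\ <\ \rho_{\rm PQ}=\frac{J(B)}{\int_0^12sJ(sB)\,ds}\ <\ \rho_{\rm PW}=1 .
$$
*As $B\to\infty$, $\rho_{\rm PG}\sim1/\log B$ and $\rho_{\rm PQ}\to1/2$.*

The result covers every coefficient whose true value is zero, whatever the correlation among predictors. For these coefficients, the asymptotic underestimation of variance by PG is caused entirely by separability. Along $\beta_0$, PW and PG have the same limiting curvature, and PQ remains better than both.

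# Supplementary Material

## A Related work

The description of sharp curvature as a supremum, used in (9) below, and the role of a second contact point come from De Leeuw and Lange (2009). Browne and McNicholas (2015) extended sharp majorization to several variables and applied it to multinomial regression. Kümmerle et al. (2026) study tight quadratic majorizers of the smoothed nuclear norm, and Peregudin (2026) studies sharp quadratic majorants of power means of quadratic forms. Our concern is the gain that linear relations among observations make possible in a logistic log-likelihood.

The thresholds in Corollary 3(iii) are known in phase retrieval. The value $2p-1$ is due to Balan et al. (2006). Fickus et al. (2014) characterized generic recovery, obtained the value $p+1$, and showed that phase retrieval is NP-hard. Their connection with tangent bounds appears to be new.

Erdogdu (2016) used Stein's lemma to approximate the Hessian under Gaussian designs by a multiple of $\Sigma$ plus a rank-one term. That multiple equals $\bar\omega$. His matrix is a local approximation, whereas Theorem 7 gives a global and optimal minorizer. Non-conjugate methods, such as those of Knowles and Minka (2011) and Komodromos et al. (2024), improve VB variances by bounding a Gaussian expectation directly. They do not provide quadratic minorizers of $\ell$.

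## B Technical lemmas and proofs

Let $R(\delta)=G(\tilde\beta+\delta)-G(\tilde\beta)-\nabla G(\tilde\beta)^\top\delta$. A matrix $A$ is valid if and only if $v^\top Av\ge\kappa(v)$ for all $v$, where
$$
\kappa(v)=\sup_{t\ne0}\frac{2R(tv)}{t^2},\qquad\frac{2R(tv)}{t^2}=2\int_0^1(1-s)\,v^\top H(\tilde\beta+stv)\,v\,ds. \tag{9}
$$
Letting $t\to0$ shows that every valid $A$ satisfies $A\succeq H(\tilde\beta)\succ0$. We also use that a quadratic lying above $G$ and equal to it at $\tilde\beta$ is tangent there, so that its Hessian is valid.

### B.1 Technical lemmas

**Lemma B.1.** *For any law of $x$ with $\Sigma\succ0$, and all $v,\beta,\tilde\beta$, each of*
$$
|v^\top\{H(\beta)/n-\bar H(\beta)\}v|,\qquad|v^\top(A_{\rm PG}/n-\bar A_{\rm PG})v|,\qquad|\kappa(v)/n-\bar\kappa(v)|
$$
*is at most $\xi\,v^\top\Sigma v/4$. If the rows are independent copies of $x$, then $\xi\to0$ almost surely.*

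*Proof.* We have $g''(r)=\int_0^\infty\mathbb 1\{|r|\le s\}\{-g'''(s)\}\,ds$, where the weight is non-negative and has total mass $1/4$. Integrating (6) with $u=\beta/s$ gives the first bound. The second follows from $A_{\rm PG}=\int_0^1H(s\tilde\beta)\,ds$, and the third from (9). The last claim is the Glivenko–Cantelli theorem for the indicators of a Vapnik–Chervonenkis (VC) class multiplied by a fixed integrable function, applied to each matrix entry (van der Vaart and Wellner, 1996). ∎

**Lemma B.2.** *If the rows are independent $N(0,\Sigma)$ and $0<\eta\le2$, then*
$$
\Pr(\xi>2\eta)\le2(49n/p)^pe^{-n\eta^2/32}.
$$

*Proof.* We may take $\Sigma=I$. Fix a unit vector $v$, and set
$$
f_u(x)=\mathbb 1\{|x^\top u|\le1\}(x^\top v)^2,\qquad Y=\sup_u\Big|\sum_i\{f_u(x_i)-\mathbb Ef_u\}\Big|.
$$
The sets $\{x:x^\top u\le1\}$ have VC dimension $p$. By Sauer's lemma applied to the $2n$ points $\pm x_i$, the set $\{i:|x_i^\top u|\le1\}$ takes at most $N=(2en/p)^p$ values. Symmetrization with independent random signs $\sigma_i$ gives
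$$
\mathbb Ee^{\lambda Y}\le\mathbb E\exp\Big\{2\lambda\sup_u\Big|\sum_i\sigma_if_u(x_i)\Big|\Big\}\le2N\{\mathbb E\cosh(2\lambda Z^2)\}^n .
$$
For $0\le4\lambda\le1/2$, the binomial series yields
$$
\mathbb E\cosh(2\lambda Z^2)=\frac{(1-4\lambda)^{-1/2}+(1+4\lambda)^{-1/2}}2\le1+\frac38\,\frac{16\lambda^2}{1-16\lambda^2}\le e^{8\lambda^2}.
$$
Taking $\lambda=\eta/16$ gives $\Pr(Y>n\eta)\le2Ne^{-n\eta^2/32}$.

The unit sphere has a $1/4$-net with at most $9^p$ points, and the norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on this net. A union bound and $18e<49$ complete the proof. ∎

### B.2 Proofs

**Proof of Lemma 1.** By Taylor's formula at $|\zeta_i|$, expression (1) exceeds $g(r)=g(|r|)$ by
$$
\tfrac12\{w_\bullet(\zeta_i)-k_i(|r|)\}(|r|-|\zeta_i|)^2,\qquad k_i(t)=2\int_0^1(1-s)\,g''\{(1-s)|\zeta_i|+st\}\,ds. \tag{10}
$$
The function $k_i$ is strictly decreasing on $[0,\infty)$, and $k_i(0)=w_{\rm PQ}(\zeta_i)$. Also $\tau(z)=\int_0^1(1-2s)g''(sz)\,ds$, which vanishes at $z=0$ and is otherwise positive because $g''(sz)$ is strictly decreasing in $s$. This proves (3).

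For PG, the factor in braces in (10) is positive unless $r=\zeta_i=0$. Hence $D$ vanishes exactly on $\mathcal C$. Since $X$ has rank $p$, this set has at most $2^n$ points. ∎

**Proof of Theorem 2.** For symmetric $M$, the matrix $A_{\rm PG}-M$ is valid if and only if
$$
(\beta-\tilde\beta)^\top M(\beta-\tilde\beta)\le2D(\beta)\quad\text{for all }\beta. \tag{11}
$$
By (2), $w_{\rm PG}(z)\ge g''(z)$, with equality only at $z=0$. Thus $A_{\rm PG}-H(\tilde\beta)$ is positive semi-definite with kernel $\mathcal N$.

(i) If $\tilde\beta=0$, then $A_{\rm PG}=H(0)$ is optimal. If $p=1$ and $\tilde\beta\ne0$, then (11) at $\beta=-\tilde\beta$ forces $M\le0$.

Now let $p\ge2$ and $\tilde\beta\ne0$, so that $\mathcal N\ne\mathbb R^p$. Choose a unit vector $v\notin\mathcal N$ that is not parallel to any $b-\tilde\beta$ with $b\in\mathcal C\setminus\{\tilde\beta\}$. For unit vectors $u$, put $F(t,u)=2D(\tilde\beta+tu)/t^2\geq0$. By (9), and since $G$ is Lipschitz, $F$ extends continuously to $t\in[-\infty,\infty]$, with
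$$
F(0,u)=u^\top\{A_{\rm PG}-H(\tilde\beta)\}u,\qquad F(\pm\infty,u)=u^\top A_{\rm PG}u .
$$
By the choice of $v$, $F(t,\pm v)>0$ for all $t\in[-\infty,\infty]$. By compactness, there is $\eta>0$ such that $F(t,u)\ge\eta$ whenever $(u^\top v)^2\ge1-\eta$.

Let $M=vv^\top-(1-\eta)I$. Then $u^\top Mu\le\eta$ for these $u$, and $u^\top Mu<0$ for all other unit vectors. Hence (11) holds. Since $v^\top Mv>0$, $A_{\rm PG}$ is not optimal.

(ii) Suppose that $A_{\rm PG}-\varepsilon M$ is valid. By (11), $M(b-\tilde\beta)=0$ for all $b\in\mathcal C$. The choice $b=-\tilde\beta$ gives $M\tilde\beta=0$, and so $M\mathcal C=\{0\}$. Moreover $0\preceq\varepsilon M\preceq A_{\rm PG}-H(\tilde\beta)$, which gives $M\mathcal N=\{0\}$.

Conversely, let $M\mathcal V=\{0\}$. It suffices to bound $\beta^\top M\beta$ by a constant multiple of $D(\beta)$. In a small open ball around any $b\in\mathcal C$, (3) gives
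$$
2D(\beta)\ge\sum_i\tau(\zeta_i)\{x_i^\top(\beta-b)\}^2 .
$$
This quadratic form in $\beta-b$ has kernel $\mathcal N\subseteq\ker M$. It therefore dominates a positive multiple of $(\beta-b)^\top M(\beta-b)=\beta^\top M\beta$. Outside a large ball, $D$ dominates a positive multiple of $\|\beta\|^2$, because $A_{\rm PG}\succ0$ and $G$ is Lipschitz. On the compact set that remains, $D$ is continuous and positive. ∎

**Proof of Corollary 3.** Let $L$ be the column space of $X$, and let $\mathcal S$ be the set of $n\times n$ diagonal matrices with entries in $\{-1,0,1\}$. Exclude every $\tilde\beta$ for which some $\zeta_i=0$, or for which $S\zeta\in L$ for some $S\in\mathcal S$ with $SL\not\subseteq L$. These points form a finite union of proper subspaces.

(i) Since $S$ is symmetric, $SL\subseteq L$ is equivalent to $SP=PS$. This holds exactly when the diagonal of $S$ is constant on each component of the graph. Hence $\mathcal N=\{0\}$, and $X\mathcal V$ is spanned by the restrictions of $\zeta$ to the $m$ components. These vectors are non-zero and orthogonal, so $\dim\mathcal V=m$.

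As $P$ is block diagonal, $L$ is the direct sum of its restrictions to the components. Thus the ranks of the $m$ blocks of rows add up to $p$. If $m=p$, each block has rank one, and the rows lie on $p$ lines. Conversely, if the rows lie on $p$ lines, a change of basis leaves one non-zero entry in each row, and $P$ has $p$ blocks.

(ii) Below, $c_1,c_2,\dots$ are positive constants. For $\zeta_i\ne0$, the function $w_{\rm PQ}(\zeta_i)-k_i(t)$ is increasing, vanishes at $t=0$, and has positive derivative there. By (10), the $i$-th PQ gap is at least $c_1\operatorname{dist}(r,\{0,\pm\zeta_i\})^2$. Therefore
$$
\ell(\beta)-\underline\ell_{\rm PQ}(\beta\mid\tilde\beta)\ge c_1\min_{S\in\mathcal S}\|X\beta-S\zeta\|^2 .
$$
If $S\zeta\in L$, then $S\zeta=Xb$ with $b\in\mathcal V$, and $\|X(\beta-b)\|^2\ge c_2\beta^\top M\beta$. Otherwise $\|X\beta-S\zeta\|^2\ge c_3(1+\|\beta\|^2)\ge c_4\beta^\top M\beta$. Tangency holds because $M\tilde\beta=0$.

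(iii) If the components have sizes $n_1,\dots,n_m$, then $\sum_j\min(n_j,p)=p$. For $n>p$ this forces $m=1$.

Let $n\ge2p-1$ and $b\in\mathcal C$. Every row is orthogonal to $b-\tilde\beta$ or to $b+\tilde\beta$. One of these two vectors is then orthogonal to $p$ rows, and so vanishes. Finally, at most $p-1$ of the $\zeta_i$ are zero. At least $p$ are therefore non-zero, and $\mathcal N=\{0\}$. ∎

**Proof of Proposition 4.** A certificate of admissibility is a list of at most $p$ diagonal sign matrices $S$ such that the systems $X\beta=S\zeta$ are solvable and their solutions, together with $\mathcal N$, span $\mathbb R^p$. Hence the problem is in NP.

Given a family of three-element subsets of $\{1,\dots,N\}$, it is NP-complete to decide whether some two-colouring leaves none of them monochromatic (Lovász, 1973). Let $p=N+2$. Take as rows the unit vectors $e_1,\dots,e_p$ and, for each triple $\{i,j,k\}$ in the family, the vector
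$$
e_i+e_j+e_k-e_{N+1}-e_{N+2}.
$$
Let $\tilde\beta=\mathbf 1$. Then all $\zeta_i=1$, $\mathcal N=\{0\}$ and $\mathcal C\subseteq\{\pm1\}^p$.

The vectors $\mathbf 1$ and $\mathbf 1-2e_j$, for $j\le N$, belong to $\mathcal C$ and span the hyperplane $\beta_{N+1}=\beta_{N+2}$. By Theorem 2, $A_{\rm PG}$ is admissible if and only if $\mathcal C$ contains a vector with $\beta_{N+1}=-\beta_{N+2}$. Such a sign vector belongs to $\mathcal C$ exactly when $|\beta_i+\beta_j+\beta_k|=1$ for every triple, that is, when no triple is monochromatic. ∎

**Proof of Proposition 5.** Write $(X^\top X)^{1/2}(\beta-\tilde\beta)=au$ and $(X^\top X)^{1/2}(\beta+\tilde\beta)=bv$, where $u,v$ are unit vectors, $a=\|X\beta-\zeta\|$ and $b=\|X\beta+\zeta\|$. Both $a$ and $b$ are at least $\Delta=\operatorname{dist}\{X\beta,\operatorname{span}(\zeta)\}$. With $S=(uv^\top+vu^\top)/2$,
$$
(|x_i^\top\beta|-|\zeta_i|)^2=\min\{a^2(z_i^\top u)^2,\,b^2(z_i^\top v)^2\}\ge\Delta^2\frac{(z_i^\top u)^2(z_i^\top v)^2}{\|z_i\|^2}=\Delta^2\frac{(z_i^\top Sz_i)^2}{\|z_i\|^2}.
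$$
Since $\|S\|_F^2=\{1+(u^\top v)^2\}/2\ge1/2$, (3) gives
$$
\underline\ell_{\rm PQ}-\underline\ell_{\rm PG}\ \ge\ \gamma\Delta^2/2\ =\ \underline\ell_A-\underline\ell_{\rm PG}\ \ge\ 0 .\qquad∎
$$

**Proof of Lemma 6.** Let $s=\|X\beta\|/\|\zeta\|$. The PG inequality $g(r)\le g(z)+w_{\rm PG}(z)(r^2-z^2)/2$, applied at $r=s\zeta_i$ and $z=\zeta_i$, gives
$$
G(\beta)\le G(s\tilde\beta)\le G(\tilde\beta)+\frac{s^2-1}2\sum_iw_{\rm PG}(\zeta_i)\zeta_i^2=G(\tilde\beta)+\frac\omega2\big(\|X\beta\|^2-\|\zeta\|^2\big). \tag{12}
$$
The right-hand side is a quadratic equal to $G$ at $\tilde\beta$, so $\omega X^\top X$ is valid.

For design (5), $X^\top X=(n/2)I$. If $\beta=\varrho(\cos\phi,\sin\phi)^\top$ with $\varrho>0$, then $x_j^\top\beta=\varrho\sin(\theta_j+\phi)$. Euler's product for $\cosh$ gives
$$
g(r)=\log2+\sum_{k\ge1}\log\Big\{1+\frac{r^2}{(2k-1)^2\pi^2}\Big\}. \tag{13}
$$
It therefore suffices to show that $\prod_j\{1+\lambda\sin^2(\theta_j+\phi)\}$ is largest at $\phi=0$, for every $\lambda>0$. Define $\eta$ by $\cosh\eta=1+2/\lambda$. The product equals
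$$
(\lambda/2)^n\prod_{j=1}^n\{\cosh\eta-\cos(2\theta_j+2\phi)\}=2(\lambda/4)^n\{\cosh(n\eta)+\cos(2n\phi)\}.
$$
This identity follows by taking squared moduli in $t^n+e^{2\mathrm in\phi}=\prod_j\{t-e^{2\mathrm i(\theta_j+\phi)}\}$ at $t=e^\eta$. Its right-hand side is largest at $\phi=0$, as required.

Finally, let $w_j=w_{\rm PG}(B\sin\theta_j)$. By the symmetry $\theta\mapsto\pi-\theta$, the matrix $A_{\rm PG}$ is diagonal, with entries
$$
a_1=\sum_jw_j\sin^2\theta_j=n\omega/2,\qquad a_2=\sum_jw_j\cos^2\theta_j . \tag{14}
$$
Both $w_j$ and $\cos2\theta_j$ decrease with $\sin\theta_j$, and $\sum_j\cos2\theta_j=0$. Chebyshev's sum inequality gives $a_2-a_1=\sum_jw_j\cos2\theta_j\ge0$. Hence $\omega X^\top X=a_1I\preceq A_{\rm PG}$. ∎

**Proof of Theorem 7.** All statements are invariant under linear reparametrization, so let $\Sigma=I$.

(i) The function $\bar G$ depends only on $\|\beta\|$. As in (12),
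$$
\bar G(\beta)\le\bar G(\tilde\beta)+\tfrac12\bar\omega(\|\beta\|^2-\|\tilde\beta\|^2),
$$
and equality now holds on the whole sphere $\|\beta\|=\|\tilde\beta\|$. Hence $\bar\kappa(v)\le\bar\omega$ for every unit vector $v$.

The line $\tilde\beta+tv$ meets this sphere at $t=-2v^\top\tilde\beta$. If $v^\top\tilde\beta\ne0$, the population version of the integral expression in (9) therefore equals $\bar\omega$ at this $t$. By continuity the same holds when $v^\top\tilde\beta=0$. Thus $\bar\kappa(v)=\bar\omega$ for all unit $v$, which proves optimality.

(ii) It suffices to show that $|\kappa(v)-\omega\|Xv\|^2|\le\epsilon\|Xv\|^2$. This is immediate if $\epsilon\ge1/4$, because both terms on the left lie in $[0,\|Xv\|^2/4]$. We may thus assume $\xi\le1/5$.

Let $\hat\Sigma=X^\top X/n$. Taking $u=0$ in (6) gives $\|\hat\Sigma-I\|\le\xi$. With $e=\tilde\beta/\|\tilde\beta\|$, we have $\omega\,e^\top\hat\Sigma e=e^\top A_{\rm PG}e/n$ and $\bar\omega=e^\top\bar A_{\rm PG}e$. Lemma B.1 and $\omega\le1/4$ yield
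$$
|\omega-\bar\omega|\le\omega\xi+\xi/4\le\xi/2. \tag{15}
$$
For unit $v$, part (i) and Lemma B.1 now give
$$
|\kappa(v)/n-\omega\,v^\top\hat\Sigma v|\le|\kappa(v)/n-\bar\omega|+|\bar\omega-\omega|+\omega\xi\le\xi\le\tfrac54\xi\,v^\top\hat\Sigma v .
$$

(iii) If $\epsilon_n\ge1/4$, then (7) is immediate, as above. Otherwise, Lemma B.2 with $\eta=2\epsilon_n/5$ gives $\Pr(5\xi/4>\epsilon_n)\le\alpha$. ∎

**Proof of Proposition 8.** (i) Let $v$ be a unit vector and $\beta\ne0$. Project $x$ on a plane containing both, with the first axis along $\beta$. Then
$$
v^\top\bar H(\beta)v\le C_0\iint g''(\|\beta\|z_1)(1+|z_2|)^{-2}\,dz_1dz_2=2C_0/\|\beta\|.
$$
By (9), $2\bar R(tv)/t^2\le4C_0/B$ for $|t|\le B/2$. For $|t|>B/2$, the bound $|g'|\le1/2$ gives $\bar R(tv)\le|t|\,\mathbb E|x^\top v|\le|t|$, so the ratio is at most $4/B$. Thus $\bar\kappa(v)\le4\max(C_0,1)/B$.

Now take the first axis along $\tilde\beta$. For $B\geq2$, the quantity $2B\bar\omega=\mathbb E\{z_1\tanh(Bz_1/2)\}$ lies between $\mathbb E(z_1\tanh z_1)$ and $1$. The former is bounded below by a positive constant depending on $c_0$. For unit $v\perp\tilde\beta$, integrating over $[0,c_0/2]^2$ gives
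$$
v^\top\bar A_{\rm PG}v=\mathbb E\{w_{\rm PG}(Bz_1)z_2^2\}\ge\frac{c_0^4}{24B}\int_0^{c_0B/2}w_{\rm PG}(r)\,dr .
$$
The last integral is positive, continuous in $B$, and asymptotic to $\frac12\log B$. Both claims follow.

(ii) The PG bound reads $\bar G(\beta)\le c+\frac12\beta^\top\bar A_{\rm PG}\beta$ for a constant $c$, with equality at $\tilde\beta$. Write $\beta=(a,b)$ and $W=w_{\rm PG}(x^\top\tilde\beta)$. By symmetry, for either sign,
$$
\bar G(a,b)=\bar G(a,\pm\|b\|e_1)\le c+\tfrac12\mathbb E\{W(x_0^\top a\pm\|b\|z_1)^2\}.
$$
Average the two inequalities with weights $(1\pm b_1/\|b\|)/2$, or with equal weights if $b=0$. This gives
$$
\bar G(a,b)\le c+\tfrac12\mathbb E\{W(x_0^\top a+b_1z_1)^2\}+\tfrac12\mathbb E(Wz_1^2)(\|b\|^2-b_1^2).
$$
The same expression with $\mathbb E(Wz_2^2)$ in place of $\mathbb E(Wz_1^2)$ is the PG bound. Hence the right-hand side equals $c+\frac12\beta^\top(\bar A_{\rm PG}-\bar\gamma\Pi)\beta$, and it touches $\bar G$ at $\tilde\beta$.

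For the last claim, differentiating (13) gives $w_{\rm PG}(r)=\sum_k2/\{(2k-1)^2\pi^2+r^2\}$. This is a positive mixture of the functions $e^{-sr^2}$, $s>0$. Gaussian integration by parts gives
$$
\mathbb E\{e^{-s(a+BZ)^2}(1-Z^2)\}=-B^2\,\partial_a^2\,\mathbb E\,e^{-s(a+BZ)^2}.
$$
The last expectation is proportional to $e^{-a^2/(2V)}$ with $V=B^2+1/(2s)$, whose second derivative is negative for $|a|\le B$. Hence $\bar\gamma>0$. ∎

**Proof of Theorem 9.** Let $b_i=1/\{2w_{\rm PG}(\zeta_i)\}\ge2$. Using $|\zeta_i|\ge1-e^{-|\zeta_i|}$, we find
$$
b_i=|\zeta_i|+\frac{2|\zeta_i|}{e^{|\zeta_i|}-1}\ge|\zeta_i|+2e^{-|\zeta_i|}\ge2g(\zeta_i).
$$
The equality also shows that $b_i\le|\zeta_i|+2$, which gives the inequality in (8). Since $g$ is convex and $g(r)\ge|r|/2$,
$$
g(\zeta_i+s)+g(\zeta_i-s)-2g(\zeta_i)\ge(|s|-b_i)_+ .
$$
Let $A$ be valid and $v\ne0$. Put $a=v^\top Av>0$ and $u_i=|x_i^\top v|$. For all $t\ge0$,
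$$
\psi(t):=\sum_i(tu_i-b_i)_+\le R(tv)+R(-tv)\le at^2. \tag{16}
$$
If $u_i>0$, taking $t=2b_i/u_i$ in (16) gives $(b_i/u_i)^2\ge b_i/(4a)\ge1/(2a)$. Hence $\psi$ vanishes on $[0,t_0]$, where $t_0=(2a)^{-1/2}$.

We now average (16) over scales. Let $T=(\sum_ib_i/a)^{1/2}\geq t_0$, and define the linear functional
$$
\Lambda(f)=\int_0^T\frac{f(t)}{t^3}\,dt+\frac{f(T)}{T^2}.
$$
By (16), $\Lambda(\psi)\le a\log(T/t_0)+a$. On the other hand,
$$
\Lambda\{t\mapsto(tu_i-b_i)_+\}\ge\frac{u_i^2}{2b_i}-\frac{b_i}{2T^2}.
$$
Indeed, direct integration gives equality when $Tu_i\ge b_i$. Otherwise the left-hand side is zero and the right-hand side is negative. Summing over $i$,
$$
v^\top A_{\rm PG}v=\sum_i\frac{u_i^2}{2b_i}\le a\log\frac T{t_0}+a+\frac{\sum_ib_i}{2T^2}=a\Big\{\frac12\log\Big(2\sum_ib_i\Big)+\frac32\Big\}=\Gamma a .
$$

For the converse, take design (5) with $B=n$, and let $v=e_2$. By Lemma 6 and (14), $A=a_1I$ is valid and $A\preceq A_{\rm PG}$. Since $w_{\rm PG}(z)\le1/(2z)$ for $z>0$,
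$$
a_1\le\frac1{2n}\sum_j\sin\theta_j=\frac1{2n\sin\{\pi/(2n)\}}=\frac1\pi+O(n^{-2}).
$$
Since $w_{\rm PG}$ is decreasing on $[0,\infty)$ and $\sin\theta\le\theta$,
$$
a_1+a_2=\sum_jw_j\ge2\sum_{j\le n/2}w_{\rm PG}(n\theta_j)=\frac2\pi\sum_{j\le n/2}\frac{\tanh\{(2j-1)\pi/4\}}{2j-1}=\frac{\log n}\pi+O(1).
$$
Thus $v^\top A_{\rm PG}v/v^\top Av=a_2/a_1\ge\log n-O(1)$, whereas (8) gives $\Gamma\le\log n+O(1)$. ∎

**Proof of Proposition 10.** After a linear reparametrization, we may take $\Sigma=I$. All limits in $n$ hold almost surely. For PG or PQ, let $q=N(\mu,\Omega)$ and the local parameters $\zeta_i$ maximize the evidence bound.

*Consistency.* Evaluate the evidence bound at $N(\beta_0,I/n)$, with local parameters $X\beta_0$. Since both bounds dominate BL, the value is at least $\ell(\beta_0)-O(\log n)$. The maximum is at most $\mathbb E_q\ell$. Hence
$$
\mathbb E_q\{\ell(\beta_0)-\ell(\beta)\}/n\le o(1).
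$$
The concave functions $\ell/n$ converge locally uniformly to a strictly concave function with maximum at $\beta_0$. Fix $\eta>0$. On the ball $\|\beta-\beta_0\|\le\eta$, we have $\{\ell(\beta_0)-\ell(\beta)\}/n\ge-o(1)$ uniformly. Outside it, concavity eventually gives the lower bound $c_\eta\|\beta-\beta_0\|$ for some $c_\eta>0$. Therefore $\mathbb E_q\|\beta-\beta_0\|\to0$, so that $\mu\to\beta_0$ and $\Omega\to0$. The same lower bound shows that the posterior mode converges to $\beta_0$.

*Limiting covariances.* Let $r_i=x_i^\top\beta$ have mean $m_i$, standard deviation $s_i$ and density $f_i$ under $q$. The stationarity equations (Anceschi et al., 2024, Supplementary Material) are $\Omega^{-1}=\Omega_0^{-1}+\sum_i\lambda_ix_ix_i^\top$, with
$$
\begin{aligned}
&\text{PG:}&&\lambda_i=w_{\rm PG}(\zeta_i),&&|\zeta_i|=(\mathbb E_qr_i^2)^{1/2},\\
&\text{PQ:}&&\lambda_i=w_{\rm PQ}(\zeta_i)+2|\zeta_i|\tau(\zeta_i)f_i(0),&&|\zeta_i|=\mathbb E_qr_i^2/\mathbb E_q|r_i|.
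\end{aligned}
$$
Since $\max\{|m_i|,s_i\sqrt{2/\pi}\}\le\mathbb E_q|r_i|\le(\mathbb E_qr_i^2)^{1/2}$, in both cases $|m_i|\le|\zeta_i|\le|m_i|+2s_i$. By (2), the weights are even and Lipschitz, and $\tau(0)=0$. Hence, for absolute constants $C,C',C''$,
$$
|\zeta_i|\tau(\zeta_i)f_i(0)\le C(|m_i|+2s_i)^2s_i^{-1}e^{-m_i^2/(2s_i^2)}\le C's_i,
$$
and
$$
|\lambda_i-w_\bullet(x_i^\top\beta_0)|\le C''\|x_i\|\big(\|\mu-\beta_0\|+\|\Omega\|^{1/2}\big).
$$
The law of large numbers gives $(n\Omega_\bullet)^{-1}\to\mathbb E\{w_\bullet(x^\top\beta_0)xx^\top\}$.

For PW, (15), $\xi\to0$ and consistency of the mode give $(n\Omega_{\rm PW})^{-1}\to\bar\omega I$, with $\bar\omega$ evaluated at $\beta_0$. By Stein's lemma, $\bar\omega=\mathbb E\{Zg'(BZ)\}/B=J(B)$.

*The ratios.* For bounded $f$, any $c\perp\beta_0$ is an eigenvector of $\mathbb E\{f(x^\top\beta_0)xx^\top\}$ with eigenvalue $\mathbb Ef(BZ)$. Taking $f=g''$, $w_{\rm PG}$ and $w_{\rm PQ}$, and using (2), gives the three limits. Their ordering follows because $J$ is strictly decreasing. Finally,
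$$
BJ(B)=(2\pi)^{-1/2}\int g''(r)e^{-r^2/(2B^2)}\,dr\to(2\pi)^{-1/2}\qquad(B\to\infty).
$$
Thus $\int_0^1J(sB)\,ds\sim J(B)\log B$ and $\int_0^12sJ(sB)\,ds\sim2J(B)$. ∎
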